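# Learning Relevance from Implicit Feedback: Every Rational Regret Exponent with Two Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The examination-click bandit of Qi et al. models a click as the product of a logistic examination probability and a logistic relevance probability. Its premise is that clicks misrepresent what users value, yet its regret is counted in clicks. We keep the model and the feedback, and count regret in relevance. The exponents of minimax regret on finite arm sets with at least two items turn out to be exactly the rational numbers in $[1/2,1]$. Each such $p$ occurs at the exact rate $\Theta(T^p)$ with only two items, and with features and parameters in the unit ball. Given the features, it is NP-hard to decide whether the rate is $\Theta(\sqrt T)$ or $\Theta(T)$. We also show that a position shared by all items gives $\Theta(\sqrt T)$, whereas sufficiently many arms with random features give $\Theta(T^{2/3})$.

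## 1 Introduction

Recommendation systems learn mostly from clicks, and a click depends on presentation as well as content. Under the examination hypothesis [2], a user clicks when a result is both noticed and relevant. Qi et al. [1] built a bandit model on this hypothesis, with one logistic function for each event, and applied it to choosing which quiz question to display at which point of a lecture video. They bounded the Bayesian regret of exact Thompson sampling by $O(\sqrt{T\log T})$ on a fixed finite arm set.

However, that regret concerns the number of clicks. A policy can have no click regret while always displaying a poor question in a conspicuous place. A platform that wants to find its most helpful question cares about one factor of the click probability, and observes only the product. How much does it cost to learn that factor?

In this work, we determine all the possible rates. The question is delicate when two items never share a position, since they can then be compared only through the parametric form of the examination model. Our main result is that this comparison can be arbitrarily ill-conditioned in a precisely controlled way: for every rational $p\in[1/2,1]$, some choice of features for two items has minimax relevance regret $\Theta(T^p)$. A short converse shows that no other exponent occurs, however many items are added. We then prove that distinguishing the best rate from the worst is NP-hard. Both constructions rest on a closed-form description of the changes in examination that hide a given change in relevance.

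Finally, we apply the analysis to the two kinds of arm set used in the experiments of [1]. They obey the same bound on click regret, but have different exponents of relevance regret.

## 2 Related Works

Rank-one click bandits [3] allow every item at every position, so the best arm for clicks also has the best item. Recovering relevance without this assumption is studied in unbiased learning to rank. For unrestricted examination and relevance functions, Chen et al. [4] showed that relevance is identifiable up to scale exactly when a graph linking positions through shared items is connected. Hager et al. [5] studied the question for additive two-tower models. Identifiability of a product of two logistic functions has also been studied in positive-unlabeled learning [6, 7] and zero-inflated regression [8]. These results do not determine regret. The designs in our main construction have a disconnected graph and are nevertheless identifiable, and their regret exponents come arbitrarily close to one.

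Since relevance is unobserved, our problem is a form of stochastic partial monitoring. Finite games have minimax exponent $0$, $1/2$, $2/3$ or $1$ [9], as do linear games with finitely many actions [10]. The closest result to ours is due to Lattimore [11], who constructed, for every $p\in[1/2,1]$, a game with infinitely many outcomes whose regret is $T^p$ up to subpolynomial factors. There the loss and signal functions can be designed freely. Here the loss, the click model and the unit-ball constraint are prescribed, only finitely many feature vectors are chosen, and the rates are sharp up to constants. Foster et al. [12] gave general sample complexity bounds for hidden rewards, with gaps between the upper and lower bounds.

## 3 Problem Setup

A *design* is a set $\mathcal A$ of $K\ge2$ arms with known features $\mathbf x^a=(\mathbf x_C^a,\mathbf x_E^a)\in\mathbb R^{d_C}\times\mathbb R^{d_E}$. We call $\mathbf x_C^a$ the *item* of arm $a$ and $\mathbf x_E^a$ its *position*. Let $d=d_C+d_E$. The features and the unknown parameter $\theta=(\theta_C,\theta_E)$ lie in the closed unit ball $\mathcal B\subset\mathbb R^d$. Following [1], the relevance and the click probability of an arm are

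$$\mu_\theta(a)=\rho(\mathbf x_C^a\cdot\theta_C),\qquad f_\theta(a)=\mu_\theta(a)\,\rho(\mathbf x_E^a\cdot\theta_E),\qquad \rho(v)=\frac1{1+e^{-v}}.$$

All arms are available in every round. In round $t$ the learner selects $a_t$ and observes only an independent Bernoulli click with mean $f_\theta(a_t)$. The horizon $T$ is known. With $\Delta_\theta(a)=\max_b\mu_\theta(b)-\mu_\theta(a)$, the minimax *relevance regret* is

$$R_T=\inf_\pi\ \sup_{\theta\in\mathcal B}\ \mathbb E_\theta^\pi\sum_{t=1}^T\Delta_\theta(a_t).$$

For comparison, the minimax click regret of every design is $O(\sqrt{KT})$ [13].

We write $\delta(\theta,\theta')=\max_a|f_\theta(a)-f_{\theta'}(a)|$. For a design with two items, $g(\theta)$ is the logarithm of the relevance of item 1 divided by that of item 2. Relevances lie in $[1/4,1]$, so the gap of the worse item lies between $|g|/4$ and $|g|$. Constants hidden in $\lesssim$, $\asymp$, $O$ and $\Theta$ may depend on the design, but not on $\theta$ or $T$.

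## 4 Algorithm

We use two policies for the upper bounds. Both store only the number of plays $N_a$ and the empirical click rate $\hat f(a)$ of each arm. They solve nonconvex problems, and we do not claim that they are computationally efficient.

### 4.1 Arbitrary designs

The first policy plays the arm whose accumulated regret has the smallest upper confidence bound, in the spirit of regret balancing [14].

**Algorithm 1.** Set $\lambda=2\log(2KT^2)$. In each round:

1. Form $\mathcal C=\{\theta\in\mathcal B:\ 4N_b(f_\theta(b)-\hat f(b))^2\le\lambda\text{ for every played arm }b\}$.
2. Play an arm minimizing $N_a\max_{\theta\in\mathcal C}\Delta_\theta(a)$. If $\mathcal C$ is empty, play any arm.

### 4.2 Two items

With two items, a sequential test avoids logarithmic losses. Its horizon-dependent threshold follows [13, 15].

**Algorithm 2.** Play the arms in rotation. Whenever all have been played $n$ times, for $n=1,2,4,\dots$:

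1. Choose $\hat\theta\in\mathcal B$ minimizing $\|f_\theta-\hat f\|_\infty$, and set $\epsilon_n=\sqrt{\log(eT/n)/n}$.
2. If $g$ has one strict sign on $\{\theta\in\mathcal B:\delta(\theta,\hat\theta)\le2\epsilon_n\}$, commit to an arm of the indicated item.

## 5 Regret Analysis

We first reduce regret to the geometry of the map $\theta\mapsto f_\theta$ in Propositions 1 and 2, using standard statistical tools. We then analyze that geometry for the examination-click model in Lemma 1 and Theorems 1 and 2. The proofs are in the appendices.

For $\bar\theta\in\mathcal B$ and $n\in[0,\infty)^K$, define

$$U(\bar\theta,n)=\{\theta\in\mathcal B:\ n_b(f_\theta(b)-f_{\bar\theta}(b))^2\le1\text{ for all }b\},$$

$$V(N)=\sup_{\bar\theta\in\mathcal B}\ \sup_{n\in[0,N]^K}\ \min_a\ n_a\max_{\theta\in U(\bar\theta,n)}\Delta_\theta(a).$$

**Proposition 1.** For every design,

$$\frac{V(T)}{256K^3}\le R_T\le K\lambda V(T/\lambda)+K+1,$$

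and Algorithm 1 attains the upper bound. If there are at least two items, there is a rational $p\in[1/2,1]$ such that, as $T\to\infty$,

$$T^p\lesssim R_T\lesssim T^p(\log T)^{1-p}.$$

**Proposition 2.** Consider a design with two items.

(a) If $r\in(0,1]$ and $|g(\theta)-g(\theta')|\le H\,\delta(\theta,\theta')^r$ on $\mathcal B\times\mathcal B$, then Algorithm 2 has regret $O(T^{1-r/2})$.

(b) Let $r\in[0,1]$. Suppose that for every small $\epsilon>0$ there are $\theta_\pm\in\mathcal B$ with $\delta(\theta_+,\theta_-)\le\epsilon$ such that $g(\theta_+)$ and $g(\theta_-)$ have opposite signs and magnitudes $\gtrsim\epsilon^r$. Then $R_T\gtrsim T^{1-r/2}$.

**Remark 1.** Proposition 2 is a regret version of the modulus-of-continuity principle of Donoho and Liu [16]. The main task is to find which moduli the model can produce.

For this purpose, describe a pair $\theta_\pm\in\mathcal B$ by numbers $m_a,h_a,u_a$ defined through

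$$m_a\pm h_a=\mathbf x_E^a\cdot\theta_{E,\pm},\qquad u_a=\tfrac12\log\frac{\mu_{\theta_-}(a)}{\mu_{\theta_+}(a)}.$$

**Lemma 1.** Let $\Phi(u,m)=u+\operatorname{arsinh}(e^m\sinh u)$. Then, with absolute constants,

$$|f_{\theta_+}(a)-f_{\theta_-}(a)|\asymp|h_a-\Phi(u_a,m_a)|.$$

The vectors $(m_a)$ and $(h_a)$ lie in the linear space of examination logits that the design allows. A change in relevance is therefore hidden to the extent that $\Phi$ maps a vector of this space back into it.

**Theorem 1.** For every rational $p\in[1/2,1]$ there is a design with two items and $R_T=\Theta(T^p)$. For $1/2<p<1$, the design can be chosen so that $\theta\mapsto f_\theta$ is injective on $\mathcal B$.

**Remark 2.** With a single item, $R_T=0$. Theorem 1 and Proposition 1 thus show that the set of exponents is exactly $\{0\}\cup(\mathbb Q\cap[1/2,1])$. As an example, our design for $p=3/4$ has six examination features. On the positions of item 1 they are, up to scaling,

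$$y,\quad z,\quad 1+e^y,\quad ze^y,\quad z^2e^y,\quad z^3e^y,$$

evaluated at finitely many points $(y,z)$. Item 2 has a single position.

**Theorem 2.** Given a two-item design with rational features, and the promise that either $R_T=\Theta(\sqrt T)$ or $R_T=\Theta(T)$, it is NP-hard to decide whether $R_T=\Theta(T)$.

**Remark 3.** Without a parametric model, identifiability of relevance is a graph connectivity test [4]. Unless P = NP, no polynomial-time test decides whether the better item is learnable in the logistic model.

## 6 Two Experimental Designs Revisited

In the lecture-video experiment of [1], each question of a video can be displayed at each position. In their simulation, 100 feature vectors are drawn at random, with $d_C=d_E=5$. The next result treats both kinds of design in our setting, where the arm set is fixed and always available.

**Theorem 3.**

(a) If there are at least two items and some position is offered with every item, then $R_T=\Theta(\sqrt T)$.

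(b) Let $d_C\ge2$, $d_E\ge1$ and $K\ge2d+1$. If the feature vectors are drawn independently from a density on $\mathcal B$, then almost surely $R_T=\Theta(T^{2/3})$.

**Remark 4.** The designs of Theorem 1 are specially constructed, but by part (b) the failure of the $\sqrt T$ rate is typical. Part (a) gives a remedy whenever the platform controls placement: one common position is enough.

## 7 Conclusion

We studied the examination-click model with relevance as the objective. Two items already produce every rational regret exponent between $1/2$ and $1$, no other positive exponent is possible, and separating the two extremes is NP-hard. Our rates concern a fixed design as $T$ grows, and we have not optimized their dependence on $K$ or $d$. We also leave open whether the logarithmic factor in Proposition 1 is necessary for some design.

## References

[1] Y. Qi, Q. Wu, H. Wang, J. Tang, M. Sun. Bandit learning with implicit feedback. NeurIPS, 2018.

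[2] N. Craswell, O. Zoeter, M. Taylor, B. Ramsey. An experimental comparison of click position-bias models. WSDM, 2008.

[3] S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. Bernoulli rank-1 bandits for click feedback. IJCAI, 2017.

[4] M. Chen, C. Liu, Z. Liu, Z. Li, J. Sun. Identifiability matters: Revealing the hidden recoverable condition in unbiased learning to rank. ICML, 2024.

[5] P. Hager, O. Zoeter, M. de Rijke. Unidentified and confounded? Understanding two-tower models for unbiased learning to rank. ICTIR, 2025.

[6] N. Shajarisales, P. Spirtes, K. Zhang. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067.

[7] K. Furmańczyk, J. Mielniczuk, W. Rejchel, P. Teisseyre. Double logistic regression approach to biased positive-unlabeled data. arXiv:2209.07787.

[8] Y. Tomo, S. Eguchi, D. Yoneoka. Revisiting zero-inflated logistic regression. arXiv:2604.20322.

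[9] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

[10] J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. COLT, 2020.

[11] T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. COLT, 2022.

[12] D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. COLT, 2023.

[13] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[14] Y. Abbasi-Yadkori, A. Pacchiano, M. Phan. Regret balancing for bandit and RL model selection. arXiv preprint, 2020.

[15] A. Garivier, T. Lattimore, E. Kaufmann. On explore-then-commit strategies. NeurIPS, 2016.

[16] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

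[17] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Mathematical Journal, 1996.

[18] T. Schaefer. The complexity of satisfiability problems. STOC, 1978.

[19] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. Journal of Nonlinear Science, 2002.

## Appendix A Preliminaries

**Divergences.** All click probabilities lie in $[\rho(-1)^2,\rho(1)^2]$, where $f(1-f)\ge1/16$. The KL divergence between two such Bernoulli laws is therefore at most $16(f-f')^2$. Since KL divergence dominates squared Hellinger distance, every event $E$ satisfies

$$\big(\sqrt{\mathbb P(E)}-\sqrt{\mathbb P'(E)}\big)^2\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P').\tag{1}$$

**Definability.** A set or function is *definable* if it is described by a first-order formula over the ordered real field, allowing analytic functions restricted to compact boxes. We use the following facts [17].

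- A definable function on $(0,\infty)$ is either eventually zero or asymptotic to $cN^p$, with $c\ne0$ and $p\in\mathbb Q$.
- Projection does not increase the dimension of a definable set. A definable family with base of dimension $d_1$ and fibers of dimension at most $d_2$ has dimension at most $d_1+d_2$.
- A definable subset of $\mathbb R^n$ is Lebesgue null exactly when its dimension is below $n$.

**Entire functions.** An entire function on $\mathbb C^2$ that omits two values is constant. One whose real part is at most $C(1+|y|+|z|)$ is affine. These follow from the theorems of Picard and Borel–Carathéodory, applied on complex lines through the origin. Distinct *monomials* $y^iz^{i'}e^{cy+c'z}$ are linearly independent on every nonempty open subset of $\mathbb R^2$.

## Appendix B Proof of Proposition 1

**Lower bound.** Fix a policy, $\bar\theta\in\mathcal B$ and $n\in(0,T]^K$. Vectors $n$ with a zero entry contribute nothing to $V$. Put $q_a=\lceil n_a/(64K^2)\rceil$. Since $\sum_a(q_a-1)<T$, some arm $a$ is selected for the $q_a$-th time within the horizon. Let $E_a$ be the event that $a$ is the first such arm. This event is determined by the policy's internal randomness and the first $q_b-1$ clicks of each arm $b$.

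Choose $a$ with $\mathbb P_{\bar\theta}(E_a)\ge1/K$, and then $\theta\in U(\bar\theta,n)$ maximizing $\Delta_\theta(a)$. The divergence between the two laws of those clicks is at most

$$\sum_b\frac{n_b}{64K^2}\cdot16\,(f_\theta(b)-f_{\bar\theta}(b))^2\le\frac1{4K}.$$

By (1), $\mathbb P_\theta(E_a)\ge1/(4K)$. The regret under $\theta$ is thus at least $q_a\Delta_\theta(a)/(4K)\ge n_a\Delta_\theta(a)/(256K^3)$. Now take the supremum over $\bar\theta$ and $n$.

**Upper bound.** Let $\theta^*$ be the true parameter. By Hoeffding's inequality, $\theta^*\in\mathcal C$ in all rounds except with probability $2KTe^{-\lambda/2}=1/T$. On this event, $\mathcal C\subset U(\theta^*,(N_b/\lambda)_b)$, so

$$N_{a_t}\Delta_{\theta^*}(a_t)\le\min_aN_a\max_{\theta\in\mathcal C}\Delta_\theta(a)\le\lambda V(T/\lambda).$$

Applying this at the last play of an arm bounds its total contribution by $\lambda V(T/\lambda)+1$. The exceptional event adds at most 1 to the expected regret.

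**The exponent.** The function $V$ is definable, and $V(N)\le N$. If there are two distinct items, choose a unit vector $v$ for which $\mathbf x_C^a\cdot v$ is not constant in $a$. For a small $c>0$ and all $N\ge1$, both parameters $\pm cN^{-1/2}(v,0)$ lie in $U(0,(N,\dots,N))$. Every arm has gap $\gtrsim N^{-1/2}$ under one of them, so $V(N)\gtrsim\sqrt N$. Hence $V(N)\asymp N^p$ for large $N$, with $p$ rational and in $[1/2,1]$. Substitute this into the two bounds. ∎

## Appendix C Proof of Proposition 2

Part (b) follows from Proposition 1 with $\epsilon=T^{-1/2}$, $\bar\theta=\theta_+$ and $n=(T,\dots,T)$.

For (a), we may assume $G=|g(\theta^*)|>0$. Each round costs at most $G$. Define $\eta$ by $G=H\eta^r$. Any $\theta$ with $g(\theta)g(\theta^*)\le0$ then satisfies $\delta(\theta,\theta^*)\ge\eta$.

Let $Z_n$ be the largest error among the empirical means of the first $n$ clicks of each arm. At checkpoint $n$ we have $\delta(\hat\theta,\theta^*)\le2Z_n$. Also $\mathbb P(Z_n\ge v)\le2Ke^{-2nv^2}$, so $\mathbb EZ_n\lesssim n^{-1/2}\le\epsilon_n$.

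A wrong commitment at checkpoint $n$ requires both $Z_n>\epsilon_n$ and $2Z_n\ge\eta$. Its probability is at most $2Ke^{-n\epsilon_n^2-n\eta^2/4}$. Its expected cost is therefore at most

$$TG\cdot2K\frac nT e^{-n\eta^2/4}=2KHn\,\eta^re^{-n\eta^2/4}\lesssim n^{1-r/2}.$$

If the policy reaches checkpoint $n$ and does not commit, the tested set contains some $\theta$ with $g(\theta)g(\theta^*)\le0$. Hence $\eta\le2Z_n+2\epsilon_n$. By Jensen's inequality, the expected cost of continuing to the next checkpoint is at most

$$KnH\,\mathbb E(2Z_n+2\epsilon_n)^r\lesssim n^{1-r/2}\big(\log(eT/n)\big)^{r/2}.$$

Both costs sum to $O(T^{1-r/2})$ over powers of two $n\le T$. The first rotation costs at most $K$. ∎

## Appendix D Pairs of parameters with similar clicks

**Proof of Lemma 1.** Let $\Psi(m,h)=\log\rho(m+h)-\log\rho(m-h)$. Then

$$\Psi(m,h)=2u\iff e^{-u}(1+e^{h-m})=e^{u}(1+e^{-h-m})\iff\sinh(h-u)=e^m\sinh u,$$

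which says that $h=\Phi(u,m)$. Consequently,

$$\log f_{\theta_+}(a)-\log f_{\theta_-}(a)=\Psi(m_a,h_a)-\Psi\big(m_a,\Phi(u_a,m_a)\big).$$

All arguments lie in a fixed compact set, because $|m_a|,|h_a|\le1$ and $|u_a|\le1/2$. The derivative $\partial_h\Psi=\rho(-m-h)+\rho(h-m)$ is continuous and positive, and click probabilities are bounded away from zero. The mean value theorem finishes the proof. ∎

With $\tau=\sinh u$, differentiation gives

$$\partial_u\Phi\ge1,\qquad|\partial_m\Phi|\le|\tau|e^m,\qquad\partial_m^2\Phi=\frac{\tau e^m}{(1+\tau^2e^{2m})^{3/2}}.\tag{2}$$

In Appendices E and F the two items are $(1/2,0)$ and $(0,1/2)$ in $\mathbb R^2$. The number $u_a$ depends only on the item, so we write $u_1,u_2$. Every pair satisfies

$$g(\theta_-)-g(\theta_+)=2(u_1-u_2).\tag{3}$$

Conversely, any small $u_1,u_2$ can be realized by giving item $i$ relevance $\frac12e^{\mp u_i}$ under $\theta_\pm$. For this choice,

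$$\|\theta_{C,\pm}\|=O(|u_1|+|u_2|),\qquad g(\theta_\pm)=\pm(u_2-u_1).\tag{4}$$

## Appendix E Proof of Theorem 1

The endpoints $p=1/2$ and $p=1$ are supplied by Appendix F. Let $1/2<p<1$ and $r=2-2p$. Choose an odd integer $k>1/r$ and integers $1\le\alpha<j$ with

$$\frac\alpha j=\frac{kr-1}{k-1}.\tag{5}$$

### E.1 The design

On the square $Q=[-1/8,1/8]^2$ with coordinates $(y,z)$, put $\phi_{l,0}=1+e^{ly}$, and $\phi_{l,i}=z^ie^{ly}$ for $i\ge1$. Define

$$W=\operatorname{span}\big(\{y\}\cup\{\phi_{l,i}:\ l\text{ odd},\ 1\le l<k,\ 0\le i<j\}\big),\qquad L=W\oplus\mathbb Rz.$$

The only constant function in $L$ is zero. For $v\in L$, let $[v]$ be its coefficient on $\phi_{1,\alpha}$, and set

$$\Lambda v=v(0,0)+[v].$$

We identify $\theta_E$ with the function $v\in L$ having coordinates $\theta_E$ in the basis $2y,\ \gamma z,\ \gamma\phi_{l,i}$. Item 1 is offered at one position for each point $q$ of a finite set $P\subset Q$, with examination logit $v(q)$. Item 2 is offered at one position, with logit $\Lambda v$. These logits are linear in $\theta_E$ and so define the examination features. Fix $\gamma>0$ small enough that these features have norm at most $1/2$, whatever $P\subset Q$ is chosen.

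Let $M\subset L$ correspond to $\|\theta_E\|\le1$. It is compact and convex. The function $y$ has coordinate norm $1/2$, and the coefficient of $y$ in any member of $M$ lies in $[-2,2]$.

### E.2 Choosing the positions

For $|\tau|\le1$ and $m\in M$, define a function on $Q$ by

$$F(\tau,m)=\frac{\operatorname{arsinh}\tau+\operatorname{arsinh}(\tau e^m)}\tau,\qquad F(0,m)=1+e^m.$$

It depends continuously on $(\tau,m)$, and $\tau F(\tau,m)=\Phi(\operatorname{arsinh}\tau,m)$. Write $\operatorname{arsinh}\tau=\sum_{l\text{ odd}}c_l\tau^l$, where $c_1=1$ and every $c_l$ is nonzero. Decompose $m=y+sz+w$ with $s\in\mathbb R$ and $w\in W$, and set

$$S=\|w\|+|s|^j+|\tau|^{k-1},\qquad F_0=\sum_{l<k,\ l\text{ odd}}c_l\tau^{l-1}\sum_{i<j}\frac{(ls)^i}{i!}\,\phi_{l,i}\ \in L.$$

Here $\|\cdot\|$ is the supremum norm on $Q$. We use $\|\cdot\|_P$ and $\operatorname{dist}_P$ for the supremum norm and distance on $P$.

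**Lemma 2.** There is a finite set $P\subset Q$ containing $(0,0)$ such that $\|\cdot\|_P$ is a norm on $L$ and, for all $|\tau|\le1$ and $m\in M$,

$$\|F-F_0\|\lesssim S\lesssim\operatorname{dist}_P(F,L).$$

*Proof. Step 1: expansion.* For small $\tau$ we have $F=\sum_{l\text{ odd}}c_l\tau^{l-1}(1+e^{lm})$. As $S\to0$, the term $l=1$ equals

$$\sum_{i\le j}\frac{s^i}{i!}\phi_{1,i}+e^yw+o(S).$$

Each term with $1<l<k$ differs from its counterpart in $F_0$ by $O(\tau^2S)$. The remaining terms sum to $c_k\tau^{k-1}\phi_{k,0}+o(S)$. Thus, uniformly on $Q$,

$$F=F_0+e^yw+\frac{s^j}{j!}\phi_{1,j}+c_k\tau^{k-1}\phi_{k,0}+o(S).\tag{6}$$

Since $F$ and $F_0$ are bounded, this proves the first inequality.

*Step 2: small $S$.* We claim that the linear map

$$(w,A,B)\longmapsto e^yw+A\phi_{1,j}+B\phi_{k,0}\pmod L$$

is injective on $W\times\mathbb R^2$. Write $w=\beta y+\sum w_{l,i}\phi_{l,i}$. The monomials

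$$ye^y,\qquad z^ie^{(l+1)y},\qquad z^je^y,\qquad e^{ky}$$

have coefficients $\beta$, $w_{l,i}$, $A$ and $B$ in the image. None occurs in any member of $L$. For the second family, this is because $l+1$ is positive and even. The claim follows.

Choose a finite $P_0\subset Q$ containing $(0,0)$ on which restriction is injective for the finite-dimensional space $L+e^yW+\operatorname{span}\{\phi_{1,j},\phi_{k,0}\}$. By the claim, equivalence of norms and (6), there is $S_0>0$ such that $\operatorname{dist}_{P_0}(F,L)\gtrsim S$ whenever $S<S_0$.

*Step 3: $F\notin L$ whenever $S>0$.* Suppose first that $\tau\ne0$ and $h=\tau F\in L$. Let $u=\operatorname{arsinh}\tau$. The identity $\sinh(h-u)=\tau e^m$ extends from $Q$ to $\mathbb C^2$, because $h$ and $m$ are entire. Its right side never vanishes, so $h-u$ omits every zero of $\sinh$. Hence $h$ is constant, and so $h=0$. But $\tau F$ has the strict sign of $\tau$, a contradiction.

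Suppose next that $\tau=0$ and $1+e^m\in L$. Members of $L$ grow at most exponentially, so $\operatorname{Re}m\le C(1+|y|+|z|)$ on $\mathbb C^2$. Thus $m$ is affine, and $m\in L$ gives $m=\beta y+sz$. By independence of monomials, $1+e^{\beta y+sz}\in L$ forces $s=0$ and forces $\beta$ to be a positive odd integer. Since $|\beta|\le2$, we obtain $m=y$ and $S=0$.

*Step 4: compactness.* By Step 3, each point of the compact set $\{(\tau,m):S\ge S_0\}$ has a finite $P'\subset Q$ with $\operatorname{dist}_{P'}(F,L)>0$. The same $P'$ works on a neighborhood of that point. Take a finite subcover, and let $P$ be the union of $P_0$ and the corresponding sets $P'$. Then $\operatorname{dist}_P(F,L)$ is continuous and positive on $\{S\ge S_0\}$, where $S$ is bounded. Together with Step 2, this proves the second inequality. ∎

### E.3 Upper bound

Take any $\theta_\pm\in\mathcal B$, with examination functions $m\pm h$. Then $m\in M$ and $h\in L$. Put $\tau=\sinh u_1$ and $\delta=\delta(\theta_+,\theta_-)$.

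Lemma 1 for item 1 gives $\|h-\tau F\|_P\lesssim\delta$. Lemma 2 then gives

$$|\tau|\,\|w\|+|\tau||s|^j+|\tau|^k\lesssim\delta,\qquad\|h-\tau F_0\|_P\lesssim\delta.\tag{7}$$

As $\|\cdot\|_P$ is a norm on $L$, it follows that $[h]=\tau s^\alpha/\alpha!+O(\delta)$. Lemma 1 for item 2 now yields

$$\Phi(u_2,\Lambda m)=\Lambda h+O(\delta)=h(0,0)+\tau s^\alpha/\alpha!+O(\delta).$$

On the other hand, $\Lambda m=m(0,0)+O(\|w\|)$. By (2), (7) and $(0,0)\in P$,

$$\Phi(u_1,\Lambda m)=\Phi(u_1,m(0,0))+O(|\tau|\|w\|)=h(0,0)+O(\delta).$$

Subtracting and using $\partial_u\Phi\ge1$, we get $|u_2-u_1|\lesssim|\tau||s|^\alpha+\delta$. By (7) and (5),

$$|\tau||s|^\alpha=|\tau|^{1-\alpha/j}\big(|\tau||s|^j\big)^{\alpha/j}\lesssim\delta^{(1-\alpha/j)/k+\alpha/j}=\delta^r.$$

Since $\delta\le1$, equation (3) gives $|g(\theta_+)-g(\theta_-)|\lesssim\delta^r$. Proposition 2(a) shows that $R_T=O(T^p)$.

If $\delta=0$, the same estimates give $\tau=0$, $h=0$ and $u_1=u_2=0$, so $\theta_+=\theta_-$. This proves injectivity.

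### E.4 Lower bound

For small $\tau>0$, choose

$$s=\tau^{(k-1)/j},\quad m=y+sz,\quad h=\tau F_0,\quad u_1=\operatorname{arsinh}\tau,\quad u_2=\tfrac12\Lambda h.$$

Use examination functions $m\pm h$ and relevances as in (4). As $\tau\to0$, both parameters converge to a point of norm $1/2$, so they eventually lie in $\mathcal B$.

We have $\Lambda m=m(0,0)=0$ and $\Phi(u,0)=2u$. By Lemma 1, the two click probabilities of item 2 agree exactly. For item 1, Lemma 2 gives $\|h-\Phi(u_1,m)\|\lesssim\tau S=2\tau^k$. Hence $\delta(\theta_+,\theta_-)\lesssim\tau^k$ and $h(0,0)=2u_1+O(\tau^k)$. By (5),

$$2(u_2-u_1)=\frac{\tau s^\alpha}{\alpha!}+O(\tau^k)=\frac{\tau^{kr}}{\alpha!}+O(\tau^k).$$

Since $r<1$, equation (4) shows that $g(\theta_+)=-g(\theta_-)\asymp\tau^{kr}$. Take $\tau$ to be a small constant multiple of $\epsilon^{1/k}$. Proposition 2(b) gives $R_T\gtrsim T^p$. ∎

## Appendix F Proof of Theorem 2

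We reduce from positive 1-in-3 satisfiability, which is NP-complete [18]. An instance is a family of triples from $\{1,\dots,n\}$. It is satisfiable if some $\sigma\in\{0,1\}^n$ sums to one on every triple.

Let $L$ be the space of vectors $v=(v_\bot,v_\top,v_1,\bar v_1,\dots,v_n,\bar v_n)$ satisfying

$$v_i+\bar v_i=v_\bot+v_\top\ \text{ for all }i,\qquad \sum_{i\in I}v_i=2v_\bot+v_\top\ \text{ for every triple }I.$$

It contains the all-ones vector $\mathbf 1$. Offer item 1 at $2n+2$ positions whose logits are the entries of $v$. Offer item 2 at one position with logit $\Lambda v=(v_\bot+v_\top)/2$. Let $\theta_E$ be the coordinates of $v$ in a rational basis of $L$, scaled so that all examination features have norm at most $1/2$. Gaussian elimination constructs this design in polynomial time.

**Satisfiable instances.** Given a solution $\sigma$, the vector $\chi=(0,1,\sigma_1,1-\sigma_1,\dots,\sigma_n,1-\sigma_n)$ belongs to $L$. Take $u_1>0$, $m=u_1\chi$, and $h=\Phi(u_1,m)$ entrywise. Because $\chi$ is binary, $h\in\operatorname{span}\{\mathbf 1,\chi\}\subset L$.

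Define $u_2$ by $\Phi(u_2,\Lambda m)=\Lambda h$. By (2), $\Phi(u_1,\cdot)$ is strictly convex. Thus $\Lambda h>\Phi(u_1,\Lambda m)$, and so $u_2>u_1$. For small $u_1$, the logits $m\pm h$ and the relevances in (4) define two parameters in $\mathcal B$. They have identical click probabilities by Lemma 1, and they prefer different items. Proposition 2(b) with $r=0$ gives $R_T=\Theta(T)$.

**Unsatisfiable instances.** Take any pair in $\mathcal B$, with logits $m\pm h$ and click distance $\delta$. Put $\tau=\sinh u_1$ and $\varphi=\Phi(u_1,\cdot)$. By Lemma 1, $h=\varphi(m)+O(\delta)$ entrywise. Since $m,h\in L$, for each $i$ we have

$$\int_0^{m_i-m_\bot}\!\!\int_0^{m_\top-m_i}\varphi''(m_\bot+\xi+\xi')\,d\xi'\,d\xi=\varphi(m_\top)+\varphi(m_\bot)-\varphi(m_i)-\varphi(\bar m_i)=O(\delta).$$

The argument of $\varphi''$ stays in the convex hull of these four logits. There, by (2), $\varphi''$ has constant sign and magnitude $\asymp|\tau|$. Therefore

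$$|\tau|\,|m_i-m_\bot|\,|m_\top-m_i|\lesssim\delta.\tag{8}$$

Let $D=m_\top-m_\bot$. If $D\ne0$, the numbers $\sigma_i=(m_i-m_\bot)/D$ sum to one on every triple. If each were at distance less than $1/3$ from $\{0,1\}$, rounding would solve the instance. Some $i$ therefore has $|\sigma_i||1-\sigma_i|\ge1/9$, and (8) gives $|\tau|D^2\lesssim\delta$. This bound also holds when $D=0$.

Lemma 1 for item 2 and Taylor's theorem now give

$$\Phi(u_2,\Lambda m)=\tfrac12\big(\varphi(m_\bot)+\varphi(m_\top)\big)+O(\delta)=\Phi(u_1,\Lambda m)+O(|\tau|D^2+\delta).$$

Thus $|u_2-u_1|\lesssim\delta$. By (3) and Proposition 2(a), $R_T=O(\sqrt T)$. Proposition 1 supplies the matching lower bound. ∎

## Appendix G Proof of Theorem 3

**Part (a).** Restrict play to the shared position. Each click gap there is the relevance gap multiplied by a common examination probability, which is at least $1/4$. The $O(\sqrt{KT})$ policy of [13] gives the upper bound, and Proposition 1 gives the lower bound.

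**Part (b), upper bound.** We adapt Sontag's dimension count [19]. Write $f_\theta(\mathbf x)$ for the click probability at feature vector $\mathbf x$. For $(\theta,\omega,\epsilon)$ in the compact $2d$-dimensional set $\mathcal S=\mathcal B\times\mathbb S^{d-1}\times[0,2]$, define the analytic function

$$J(\mathbf x;\theta,\omega,\epsilon)=\int_0^1\omega\cdot\nabla_\theta f_{\theta+\xi\epsilon\omega}(\mathbf x)\,d\xi.$$

It is positive at $\mathbf x=(\omega_C,0)$ or at $\mathbf x=(0,\omega_E)$. Its zero set in $\mathbf x\in\mathcal B$ therefore has dimension at most $d-1$. The designs for which all $K$ values of $J$ vanish at a common point of $\mathcal S$ form a definable set of dimension at most $2d+K(d-1)<Kd$, which is null.

For every other design, compactness bounds $\max_a|J(\mathbf x^a;\cdot)|$ away from zero on $\mathcal S$. Hence $\delta(\theta,\theta')\gtrsim\|\theta-\theta'\|$ on $\mathcal B\times\mathcal B$. Play each arm $\lceil T^{2/3}\rceil$ times, fit $\hat\theta$ as in Algorithm 2, and commit to its most relevant arm. Then $\mathbb E\|\hat\theta-\theta^*\|\lesssim T^{-1/3}$, so the regret is $O(T^{2/3})$.

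**Part (b), lower bound.** Almost surely the items are pairwise linearly independent, no three are collinear, and the positions are distinct. Let $a,b$ be the endpoints of an edge of the convex hull of the items. There is $\bar\theta=(\bar\theta_C,0)$ of norm $1/2$ whose most relevant arms are exactly $a$ and $b$.

With $\nu=1-\mu_{\bar\theta}(a)$, the gradients of $\log f_\theta(a)$ and $\log f_\theta(b)$ at $\bar\theta$ are

$$(\nu\mathbf x_C^a,\ \mathbf x_E^a/2)\quad\text{and}\quad(\nu\mathbf x_C^b,\ \mathbf x_E^b/2).$$

The vector $(\mathbf x_C^a-\mathbf x_C^b,0)$ is not in their span. Indeed, the first block would force coefficients $1/\nu$ and $-1/\nu$, and the second would then force $\mathbf x_E^a=\mathbf x_E^b$. Some unit vector $\omega$ is therefore orthogonal to both gradients and satisfies $\omega_C\cdot(\mathbf x_C^a-\mathbf x_C^b)>0$.

Put $\theta_\pm=\bar\theta\pm cT^{-1/3}\omega$. Relative to $\bar\theta$, click probabilities change by $O(c^2T^{-2/3})$ on $a$ and $b$, and by $O(cT^{-1/3})$ elsewhere. Let $n_a=n_b=T$, and let all other entries of $n$ equal $T^{2/3}$. For a small constant $c>0$, both $\theta_\pm$ lie in $U(\bar\theta,n)$.

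Each of $a,b$ has gap $\gtrsim T^{-1/3}$ under one of $\theta_\pm$, and every other arm has gap $\gtrsim1$ under $\bar\theta$. Thus $V(T)\gtrsim T^{2/3}$, and Proposition 1 completes the proof. ∎
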